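# WHEN CAN ROLLOUT FILTERING BE UNBIASED? A PARITY LAW AND A SQUARE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rollout filtering keeps $k$ of $n$ responses and recomputes their advantages. Filters have been audited one prompt at a time, but an optimizer averages over prompts, and only bias survives that average. This paper asks when some random choice of subset reproduces the full-group gradient in expectation, for arbitrary rewards and without reweighting. Let $n\ge 2k$. If the filter may skip a group, an unbiased filter exists for all rewards **if and only if $k$ is even**. It needs no gradients and can be computed in polynomial time. The proof rests on a sharp inequality: for even $k$, any $n$ points in the plane contain $k$ points with at least the same covariance. If exactly $k$ responses must be kept, every subset may overshoot. The worst-case factor is $\Theta(1+\min\{k/\sqrt n,\sqrt{n/k}\})$, which reaches order $n^{1/6}$. Unbiased filtering remains possible for even $k\le\sqrt n/4$. For $k\ge4\sqrt n$, there are two-prompt batches on which every choice of subsets reverses the gradient.

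## 1 INTRODUCTION

GRPO learns from a group of responses by standardizing their rewards (Shao et al., 2024). PODS lowers the cost of the update by keeping a subset and standardizing again inside it (Xu et al., 2026). A filter of this kind controls only membership, which then fixes every coefficient in the update.

Anonymous (2027), called *the audit* below, compares such filters by the distance between one subset gradient and the full-group gradient. It finds that much of the error lies in scale, and it proves that access to gradients can lower the worst-case error. That criterion counts noise and bias alike, although noise shrinks as a batch grows and bias does not.

The question here is: *does the full-group gradient always lie in the convex hull of the subset gradients?* If it does, randomization removes the scale mismatch on average. If it does not, no selection criterion can remove it. With fixed advantages, uniform sampling settles the matter. With recomputed advantages, the answer depends on the parity and the size of $k$.

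There are three contributions:

- **Worst-case bias is a matter of scale alone.** For each reward vector, it equals the distance from 1 to an interval of attainable scales. Access to gradients does not reduce it (Proposition 1).
- **Parity decides whether full scale is attainable.** Even budgets always attain it. For odd budgets, the exact worst-case shortfall is determined (Theorems 2 and 3).
- **Large budgets can force overshoot.** Its order is determined for every $k\le n/2$, which places the threshold for exact-size unbiased filtering at $k\asymp\sqrt n$ (Theorem 4 and Corollary 5).

## 2 RELATED WORK

**Filtering with recomputed advantages.** The closest result is Proposition 11 of the audit, which uses a weighted average of subset gradients to bound cosines. Read as a sampling rule, that average has the correct direction. Its scale depends on the prompt and can fall short by order $1/k$. Theorem 3 reduces the shortfall to zero for even $k$ and to at most $1/k^2$ for odd $k$.

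For binary rewards, the update is a standard deviation times a difference of class means (Bay & Yearick, 2026). Feng et al. (2026) approximately preserve its scale by halving each class, and Zhang (2026) computes the bias of balanced downsampling. The results below cover all rewards and all filters.

**Unbiasedness through weights.** Inverse-probability weights remove selection bias (Horvitz & Thompson, 1952), and Zhu et al. (2026) apply them to rollout pruning. Such methods change the loss. Corollary 5 shows that some change of this kind, or skipping, is necessary at large budgets.

**Unbiasedness through the sampling law.** Lahiri (1951) and Midzuno (1952) make a ratio estimator unbiased by sampling in proportion to its denominator. Singh & Srivastava (1980) and Dereziński & Warmuth (2017) do the same for regression. The proofs below borrow this device, as well as Midzuno's step of forcing one element into a uniform sample. These tools do not suffice here, because GRPO divides by a standard deviation and the normalizing constants no longer cancel.

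## 3 PRELIMINARY STUDY: THE BEST SUBSET CAN BE THE WRONG RULE

Take $n=16$, $k=8$, one success, and scalar scores equal to the centered rewards. Neglect the stabilizer. A subset containing the success has gradient $\lambda g_F$ with $\lambda=\sqrt{28/15}\approx1.366$. Every other subset has gradient zero.

The audit's exact joint-error oracle always keeps the success. On a batch of $M$ copies of this group, its squared relative error is $(\lambda-1)^2\approx0.134$ for every $M$. Keeping the success independently with probability $1/\lambda$ gives expected error $(\lambda-1)/M$, which is already smaller at $M=3$.

> **A coin can beat the per-prompt oracle.** Here the coin mixes subsets that overshoot with subsets that undershoot. For general rewards, either kind may be missing.

## 4 METHOD

### 4.1 SUBSET GRADIENTS AND FILTERS

Throughout, $k\ge2$, $n\ge2k$ and $F=\{1,\dots,n\}$. Response $i$ has reward $q_i\in[0,1]$ and score gradient $z_i\in\mathbb R^d$, and $Z=[z_1,\dots,z_n]$. Rewards are assumed nonconstant, since otherwise every gradient vanishes.

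For nonempty $U\subseteq F$, let $\mu_U$ and $\sigma_U$ be the mean and population standard deviation of its rewards. With a stabilizer $\varepsilon>0$, set

$$
(v_U)_i=\frac{q_i-\mu_U}{|U|}\,1_{\{i\in U\}},\qquad w_U=\frac{v_U}{\sigma_U+\varepsilon},\qquad g_U=Zw_U. \tag{1}
$$

The letter $S$ always denotes a subset of size $k$. A *filter* is a probability law $\pi$ on such subsets. A *filter with skipping* may also return the zero gradient. Either is *unbiased* if its expected gradient is $g_F$. Expectations are conditional on the realized group.

Every score matrix is realizable up to a common shift, which changes no $g_U$. As in the audit, center the scores and use the one-token policy proportional to $\exp(\theta^{\mathsf T}z_i)$ at $\theta=0$.

### 4.2 THE GAIN INTERVAL

Define the attainable *gains* by

$$
\Lambda(q)=\{\lambda:\ \mathbb E_\pi w_S=\lambda w_F\text{ for some filter }\pi\}.
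$$

A filter with gain $\lambda$ can be chosen from the rewards alone, and it has mean $\lambda g_F$ for every $Z$.

**Proposition 1** (Gradients do not reduce worst-case bias). *The set $\Lambda(q)$ is a nonempty interval $[\lambda_-,\lambda_+]\subset[0,\infty)$. There are scalar scores with $g_F=1$ and all $g_S\ge\lambda_-$, and scalar scores with $g_F=1$ and all $g_S\le\lambda_+$. Over scores with $g_F\ne0$,*

$$
\inf_\pi\sup_Z\frac{\|\mathbb E_\pi g_S-g_F\|}{\|g_F\|}
=\sup_Z\inf_\pi\frac{\|\mathbb E_\pi g_S-g_F\|}{\|g_F\|}
=\operatorname{dist}(1,\Lambda(q)).
$$

Unbiasedness for all scores is therefore equivalent to $\lambda_-\le1\le\lambda_+$. Skipping removes the first condition.

### 4.3 A COVARIANCE INEQUALITY FOR SUBSETS

For points $X_i=(x_i,y_i)$, write $C(U)=|U|^{-1}\sum_{i\in U}(x_i-\bar x_U)(y_i-\bar y_U)$. When $x=q$, this is $v_U^{\mathsf T}y$. Put

$$
\tau_m=\frac{\lfloor m^2/4\rfloor}{m^2},\qquad \gamma=\gamma_{n,k}=\min\{1,\tau_k/\tau_n\}.
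$$

Then $\gamma=1$ for even $k$, and $1-k^{-2}\le\gamma<1$ for odd $k$.

**Theorem 2** (Subset covariance). *Any $n\ge2k$ points with $C(F)\ge0$ have a size-$k$ subset with $C(S)\ge\gamma\,C(F)$. The constant is best possible whenever $k$ is odd or $n$ is even.*

**Proof sketch.** Center the points. Deleting a point with $x_iy_i\le0$ does not lower the covariance, so the problem reduces to two clusters in opposite quadrants. Sample from each cluster, shifting the allocation slightly toward the smaller one to pay for rounding. If a cluster has negative covariance, sampling noise helps. If it has positive covariance, one forced point pays for the noise (Appendix A.2).

The case $k=2$ implies the discrete form of the inequality of Grüss (1935). Some restriction on $n$ is necessary. For $x=(5,2,0,0,0,0)$ and $y=(2,5,0,0,0,0)$, every four-point subset has covariance at most $31/16$, while $C(F)=71/36$.

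### 4.4 AN UNBIASED FILTER

**Algorithm 1** (even $k$).

1. From the rewards, find a probability law $P$ with $\sum_SP(S)v_S=v_F$.
2. Keep $S$ with probability $P(S)(\sigma_S+\varepsilon)/(\sigma_F+\varepsilon)$.
3. With the remaining probability, skip the group.

Theorem 2 makes the linear program in step 1 feasible.

## 5 RESULTS

### 5.1 Q1: CAN A FILTER ALWAYS REACH FULL SCALE?

**Theorem 3** (Parity law). *For every $q$ and $\varepsilon>0$,*

$$
\lambda_+\ \ge\ \gamma\,\frac{\sigma_F+\varepsilon}{\sqrt\gamma\,\sigma_F+\varepsilon}. \tag{2}
$$

*(a) For even $k$, Algorithm 1 is well defined and unbiased for every $Z$. The law $P$ can be supported on at most $n$ subsets. For rational rewards, it can be found in polynomial time.*

*(b) For odd $k$, binary rewards with $\lfloor n/2\rfloor$ successes attain equality in (2). For these rewards and suitable scores, no filter is unbiased, even with skipping and access to gradients.*

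Because $\|w_S\|_1\le1$ and $\|w_S\|_2^2\le1/k$, Algorithm 1 has mean squared error at most $\min\{\max_i\|z_i\|^2,\|Z\|_{\rm op}^2/k\}$. Under independent filtering of $M$ prompts, the mean squared error of the batch average is at most the average of these bounds divided by $M$.

Skipping is unnecessary in two common cases. If $k$ rewards coincide, as they always do for binary rewards, keeping those responses has the same effect as a skip. If advantages are centered but not standardized, $P$ itself is unbiased.

### 5.2 Q2: CAN A FILTER ALWAYS AVOID OVERSHOOT?

Let $\Omega_{n,k}=\sup_{q,\varepsilon}\max\{1,\lambda_-\}$, and define

$$
L_{n,k}=\left[\frac{\sqrt{n-1}}{n}\left(\frac{k}{\sqrt{k-1}}+\frac{\sqrt3\,(n-k)}{\sqrt{k^2-1}}\right)\right]^{-1}.
$$

**Theorem 4** (Forced overshoot). *For all $2\le k\le n/2$,*

$$
\left(\sqrt{\frac{2k}{n}}+\frac{2\sqrt n}{k}\right)^{-1}\le L_{n,k}\le\Omega_{n,k}\le\max\left\{1,\ \min\left(\frac{12k}{\sqrt n},\sqrt{\frac nk}\right)\right\}.
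$$

*Hence $\Omega_{n,k}=\Theta(1+\min\{k/\sqrt n,\sqrt{n/k}\})$, with maximum $\Theta(n^{1/6})$ at $k\asymp n^{2/3}$.*

**Proof sketch.** Take one success and $n-1$ failures separated by tiny amounts of partial credit. Keeping the success inflates its weight. Dropping it lets standardization magnify the differences among the failures. Suitable scores make both choices overshoot. Conversely, if every subset gradient is large, the scores must rise steadily with reward rank, and this makes the full gradient large too (Appendix A.4).

In this example every subset has cosine one with $g_F$. Yet the best subset has squared relative error of order $n^{1/3}$ when $k\asymp n^{2/3}$. With binary rewards, the best subset's error never exceeds one.

### 5.3 Q3: WHICH EXACT BUDGETS ADMIT AN UNBIASED FILTER?

**Corollary 5** (Square-root threshold). *Suppose exactly $k$ responses must be kept.*

*(a) If $k$ is even and $k\le\sqrt n/4$, then every $q$ and $\varepsilon$ admit a reward-only filter that is unbiased for all scores.*

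*(b) If $4\sqrt n\le k\le n/2$ and $\varepsilon$ is small enough, some group admits no unbiased filter. Moreover, there is a one-parameter policy and a two-prompt batch whose full gradient is negative, while every choice of retained subsets gives a positive gradient.*

Part (b) already applies to $64\to32$ filtering. Since the sign is reversed, no choice of learning rate repairs it.

## 6 CONCLUSION

Recomputed advantages create two obstacles to unbiased filtering. Odd budgets force a small shortfall, which even budgets avoid. Budgets well above $\sqrt n$ can force overshoot, which skipping avoids. An even budget with optional skipping therefore removes all filtering bias using rewards alone.

These are worst-case results for realized groups at a fixed policy, and no training experiments are reported. The constant in the $\sqrt n$ threshold and the range $k>n/2$ remain open. At the audit's $16\to8$ budget, Algorithm 1 is unbiased for all rewards, but this paper does not decide whether skipping is ever necessary there.

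# A PROOFS

For points of the plane, write $Q(x,y)=xy$ and $[(x,y),(x',y')]=xy'+x'y$. Thus $Q(X+X')=Q(X)+Q(X')+[X,X']$. Let $\mathbf 1=(1,1)$, and let $s^+$ and $s^-$ denote the positive and negative parts of a number $s$.

We have $|T|^2C(T)=\sum_{\{i,j\}\subseteq T}Q(X_i-X_j)$. Counting pairs, as in the audit's Proposition 11, shows that a uniform size-$k$ subset of $T$ satisfies

$$
\mathbb E\,C(S)=\beta_{|T|}C(T),\qquad \beta_m=\frac{m(k-1)}{k(m-1)}\le1. \tag{A.1}
$$

In particular, uniform sampling from $F$ gives $\mathbb Ev_S=\beta_nv_F$.

## A.1 THE GAIN INTERVAL

*Proof of Proposition 1.* The law proportional to $\sigma_S+\varepsilon$ has $\mathbb Ew_S$ parallel to $w_F$. So $\Lambda(q)$ is nonempty, and it is compact and convex. Its elements are nonnegative because $w_U^{\mathsf T}q=\sigma_U^2/(\sigma_U+\varepsilon)$.

The endpoints are values of feasible, bounded linear programs. Dualizing the constraint $\mathbb E_\pi w_S=\lambda w_F$ gives

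$$
\lambda_+=\min_{y:\,w_F^{\mathsf T}y=1}\max_Sw_S^{\mathsf T}y,\qquad
\lambda_-=\max_{y:\,w_F^{\mathsf T}y=1}\min_Sw_S^{\mathsf T}y. \tag{A.2}
$$

The optimal vectors $y$ are the required scalar scores. They show that $\sup_Z\inf_\pi$ is at least $\operatorname{dist}(1,\Lambda)$. A filter whose gain is nearest to 1 shows that $\inf_\pi\sup_Z$ is at most this distance. Finally, $\sup\inf\le\inf\sup$. ∎

## A.2 THE COVARIANCE INEQUALITY

**Lemma 6** (Sampling one cluster). *Let $\xi_1,\dots,\xi_m\in\mathbb R^2$, with $m\ge2$, have mean zero, covariance $c$, and all coordinates greater than $-r$, where $r>0$. Let $e\in[0,\infty)^2$ and $1\le j\le m$. For $|A|=j$, put $\xi_A=\sum_{i\in A}\xi_i$ and*

$$
\Psi_e(A)=\sum_{i\in A}Q(\xi_i)-\frac{Q(\xi_A)}k+[e,\xi_A],\qquad
\kappa=\frac{m-j}{m-1},\qquad \nu=\frac{m-2j}{m-2},
$$

*with $\nu=1$ if $m=2$.*

*(i) For uniform $A$, $\mathbb E\xi_A=0$ and $\mathbb E\Psi_e=jc-j\kappa c/k$.*

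*(ii) If $c>0$, some law of $A$ satisfies*

$$
\mathbb E\Psi_e\ge jc+\kappa c\left(\frac{[\mathbf 1,e]}r-1+\frac{\nu-j}k\right).
$$

*This law is uniform, or uniform conditional on containing one given index. If $e$ is a multiple of $\mathbf 1$, it also satisfies $[\mathbf 1,\mathbb E\xi_A]\ge0$.*

*Proof.* Part (i) follows from the finite-population identity $\mathbb EQ(\xi_A)=j\kappa c$.

For (ii), divide the $\xi_i$ and $e$ by $r$, so that $r=1$. Put $E=[\mathbf 1,e]$ and $\omega=1-\nu/k>0$. If $E<\omega$, the uniform law suffices by (i). Assume $E\ge\omega$.

Condition a uniform $A$ on $i\in A$. Any other index is present with probability $\pi_1=\frac{j-1}{m-1}$. For $m\ge3$, any other pair is present with probability $\pi_2=\pi_1\frac{j-2}{m-2}$. Expand $Q(\xi_A)$, and use $\sum_{s\ne i}\xi_s=-\xi_i$ and $1-3\pi_1+2\pi_2=\kappa\nu$. This gives

$$
\mathbb E[Q(\xi_A)\mid i\in A]=j\kappa c+\kappa\nu\,(Q(\xi_i)-c).
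$$

The formula also holds for $m=2$, where $Q(\xi_i)=c$. The conditional means of $\xi_A$ and $\sum_{s\in A}Q(\xi_s)$ are $\kappa\xi_i$ and $jc+\kappa(Q(\xi_i)-c)$. Hence

$$
\mathbb E[\Psi_e\mid i\in A]=jc-\frac{j\kappa c}k+\kappa\big(\omega Q(\xi_i)+[e,\xi_i]-\omega c\big).
$$

It remains to find $i$ with $\omega Q(\xi_i)+[e,\xi_i]\ge Ec$.

Write $e+\omega c\mathbf 1=(E+2\omega c)(\alpha,1-\alpha)$, where $\alpha\in[0,1]$. For $\zeta=\xi_i-c\mathbf 1$, put

$$
u=(1-\alpha)\zeta_x+\alpha\zeta_y,\qquad u'=\alpha\zeta_x+(1-\alpha)\zeta_y .
$$

Averaged over $i$, $Q(\zeta)$ equals $c+c^2$ and $u$ equals $-c$. So some $i$ has $Q(\zeta)+(1+c)u\ge0$. Fix this $i$.

Since $uu'-Q(\zeta)=\alpha(1-\alpha)(\zeta_x-\zeta_y)^2\ge0$, we get $u(u'+1+c)\ge0$. The coordinates of $\xi_i$ exceed $-1$, so $u'+1+c>0$, and therefore $u\ge0$. Now

$$
\omega Q(\xi_i)+[e,\xi_i]=Ec+\omega c^2+\omega Q(\zeta)+(E+2\omega c)u\ \ge\ Ec+(E-\omega+\omega c)u\ \ge\ Ec.
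$$

If $e$ is a multiple of $\mathbf 1$, then $\alpha=1/2$ and $[\mathbf 1,\xi_i]=2u+2c>0$. ∎

*Proof of Theorem 2.* Use induction on $n\ge2k$. Center the points and write $C=C(F)$.

**Deleting a point.** Suppose that $Q(X_i)\le0$ for some $i$. Then

$$
C(F\setminus\{i\})=\frac n{n-1}C-\frac n{(n-1)^2}Q(X_i)\ge\frac n{n-1}C.
$$

If $n=2k$, then $\beta_{n-1}=(n-1)/n$, so (A.1) gives a subset with covariance at least $C$. If $n>2k$, apply the induction hypothesis. This suffices because $\tau_n/\tau_{n-1}\ge1-n^{-2}$ implies $\gamma_{n-1,k}\ge\frac{n-1}n\gamma_{n,k}$.

**Two clusters.** Otherwise, the points split into nonempty sets $I$ and $J$ in the open positive and negative quadrants. After negating all points if necessary, $a=|I|\le b=|J|$. Set

$$
p=a/n,\qquad t=kp\le k/2 .
$$

The assumption $n\ge2k$ gives $a\ge2t$ and $b\ge2(k-t)\ge k$.

Rescale the axes so that the cluster means are $(1-p)\mathbf 1$ and $-p\mathbf 1$. With $c_I=C(I)$ and $c_J=C(J)$,

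$$
C=p(1-p)+p\,c_I+(1-p)c_J. \tag{A.3}
$$

Put $\xi_i=X_i-(1-p)\mathbf 1$ on $I$ and $\xi_i=-p\mathbf 1-X_i$ on $J$. Their coordinates exceed $-(1-p)$ and $-p$, respectively.

Let $S=A\cup B$, where $A\subseteq I$ has size $j$ and $B\subseteq J$ has size $l=k-j$. After a common translation, the points of $A$ are $\xi_i+(l/k)\mathbf 1$ and those of $B$ are $-\xi_i-(j/k)\mathbf 1$. Their total is $\xi_A-\xi_B$. Expanding the covariance gives

$$
kC(S)=\frac{jl}k+\Psi_{(l/k)\mathbf 1}(A)+\Psi_{(j\mathbf 1+\xi_A)/k}(B).
$$

Given $j$, draw $A$ by Lemma 6, using (i) if $c_I\le0$ and (ii) otherwise. If $j=0$ or $a=1$, then $\xi_A$ and the first $\Psi$ term vanish, and the lemma is not needed.

Draw $B$ independently in the same way, with $e=(j\mathbf 1+\mathbb E[\xi_A\mid j])/k$. This vector is nonnegative and satisfies $[\mathbf 1,e]\ge2j/k$.

Let $\kappa_I,\nu_I$ be the lemma's constants for cluster size $a$ and sample size $j$. Let $\kappa_J,\nu_J$ be those for $b$ and $l$. Define

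$$
H_I(j)=\frac{2(k-j)}{k-t}-1+\frac{\nu_I-j}k,\qquad H_J(j)=\frac{2(j-t)}t+\frac{j+\nu_J}k,
$$

$$
\phi_I=\begin{cases}-j\kappa_I/k,&c_I\le0,\\ \kappa_IH_I,&c_I>0,\end{cases}\qquad
\phi_J=\begin{cases}-l\kappa_J/k,&c_J\le0,\\ \kappa_JH_J,&c_J>0,\end{cases}
$$

except that $\phi_I=0$ if $j=0$ or $a=1$.

Now let $j$ be random with mean $t+\Delta$. Since $\Psi_e$ is affine in $e$, Lemma 6 and (A.3) give

$$
k\big(\mathbb EC(S)-C\big)\ge\frac{\mathbb E[jl]-t(k-t)}k+(\mathbb E\phi_I+\Delta)c_I+(\mathbb E\phi_J-\Delta)c_J. \tag{A.4}
$$

**Choosing the allocation.** Write $t=j_0+\delta$ with $j_0=\lfloor t\rfloor$, and let $h=2j_0+1$. If $\delta>0$, then $2j_0<2t\le\min(a,k)$, so $h\le\min(a,k)$.

Call the case $\delta>0$, $h=k$ *exceptional*. It occurs only for odd $k$. Set $\Delta=0$ if $\delta=0$ or the case is exceptional. Otherwise set

$$
\Delta=\frac{\delta(1-\delta)}{k-h}\le\frac14 .
$$

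Take $j=j_0+1$ with probability $\delta+\Delta\le1$, and $j=j_0$ otherwise. The sizes that occur satisfy $0\le j\le a$ and $1\le l\le b$. Outside the exceptional case,

$$
\mathbb E[jl]=j_0(k-j_0)+(\delta+\Delta)(k-h)=t(k-t),\qquad\text{so}\qquad \mathbb Ej^2=t^2+k\Delta. \tag{A.5}
$$

In every case,

$$
(k-1)\Delta\le t(1-k/n). \tag{A.6}
$$

To check this when $\Delta>0$, use $k/n=t/a\le t/h$ and $4\delta(1-\delta)\le1$:

$$
t\Big(1-\frac kn\Big)\ge\frac{j_0(j_0+1)+\delta(1-\delta)}h\ge h\,\delta(1-\delta)=h(k-h)\Delta\ge(k-1)\Delta .
$$

**The last two terms of (A.4) are nonnegative.** There are four sign cases.

*If $c_J<0$,* then $\mathbb E\phi_J-\Delta\le0$ directly.

*If $c_I<0$,* we need $\mathbb E[j(a-j)]\ge k(a-1)\Delta$. This is clear when $\Delta=0$. Otherwise, (A.5) shows that the difference of the two sides is $t(a-t)-a(k-1)\Delta$, which is nonnegative by (A.6).

*If $c_J>0$,* both $\kappa_J$ and $H_J$ are nondecreasing affine functions of $j$, so $\mathbb E\phi_J\ge\mathbb E\kappa_J\,\mathbb EH_J$. At $j=t$ we have $\kappa_J\ge1-k/n\ge1/2$ and $\nu_J\ge0$. By (A.6),

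$$
\mathbb E\phi_J\ge\Big(1-\frac kn\Big)\Big(\frac{2\Delta}t+\frac tk\Big)\ge\frac\Delta t+\frac{k-1}k\Delta\ge\Delta .
$$

*If $c_I>0$,* it suffices to show $\mathbb E\phi_I\ge0$. For $j_0=0$, this follows from $\phi_I(0)=0$ and $H_I(1)=\frac{2(k-1)}{k-t}-1\ge0$.

For $j_0\ge1$, both $\kappa_I\ge0$ and $H_I$ are nonincreasing and affine, so $\mathbb E\phi_I\ge\mathbb E\kappa_I\cdot H_I(t+\Delta)$. Since $a\ge2t$, we have $H_I(t)\ge1-t/k\ge1/2$. If $\Delta>0$, then $a\ge3$ and $k\ge4$, and the slope of $H_I$ has magnitude

$$
\frac2{k-t}+\frac2{k(a-2)}+\frac1k\le\frac74 .
$$

Thus $H_I(t+\Delta)\ge\frac12-\frac7{16}>0$.

Outside the exceptional case, (A.4) and (A.5) now give $\mathbb EC(S)\ge C$.

**The exceptional case.** Here $\{j,l\}=\{(k-1)/2,(k+1)/2\}$, so

$$
jl/k^2=\tau_k=\gamma\tau_n\ge\gamma\,p(1-p).
$$

Also $a,b\ge k$ and $1\le j,l\le k-1$, so $j\kappa_I\ge1$ and $l\kappa_J\ge1$. Any cluster with negative covariance therefore has $\phi\le-1/k$. Using (A.4), then $k^{-2}\ge1-\gamma$, then (A.3),

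$$
\mathbb EC(S)-C\ge\tau_k-p(1-p)+\frac{c_I^-+c_J^-}{k^2}\ge-(1-\gamma)\big(p(1-p)-c_I^--c_J^-\big)\ge-(1-\gamma)C .
$$

**Sharpness.** Let $x=y$ be binary with $\lfloor n/2\rfloor$ ones. Then $C(F)=\tau_n$ and $\max_SC(S)=\tau_k$. The ratio $\tau_k/\tau_n$ equals $\gamma$ when $k$ is odd or $n$ is even. ∎

## A.3 THE PARITY LAW

*Proof of Theorem 3.* Apply the duality (A.2) with $v$ in place of $w$. By Theorem 2, the resulting interval has upper endpoint at least $\gamma$. By (A.1), it contains $\beta_n\le\beta_{k+1}=1-k^{-2}\le\gamma$. Hence some law $P$ satisfies $\mathbb E_Pv_S=\gamma v_F$.

Taking the inner product with $q$ gives $\mathbb E_P\sigma_S^2=\gamma\sigma_F^2$, so $\mathbb E_P\sigma_S\le\sqrt\gamma\,\sigma_F$. The filter proportional to $P(S)(\sigma_S+\varepsilon)$ has gain $\gamma(\sigma_F+\varepsilon)/(\mathbb E_P\sigma_S+\varepsilon)$. This proves (2).

**Even budgets.** Here $\gamma=1$, so the probabilities in step 2 of Algorithm 1 sum to at most one. The expected gradient is $Z\,\mathbb E_Pv_S/(\sigma_F+\varepsilon)=g_F$. All $v_S$ lie in the $(n-1)$-dimensional space of vectors with zero sum, so Carathéodory's theorem reduces the support to $n$ subsets.

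**Computation.** Given rational $y$, a subset with $v_S^{\mathsf T}y\ge v_F^{\mathsf T}y$ can be found in polynomial time. If $v_F^{\mathsf T}y\le0$, the uniform law achieves this in expectation. Otherwise, the proof of Theorem 2 does so with one of polynomially many laws, each uniform within at most two strata and with at most two forced indices. Their conditional pair-inclusion probabilities are explicit, so the method of conditional expectations produces a subset.

This is a separation oracle for the infeasible system $\{y:(v_F-v_S)^{\mathsf T}y\ge1\text{ for all }S\}$. Given such an oracle for an infeasible system whose inequalities have polynomial bit length, the ellipsoid method finds an infeasible subsystem in polynomial time (Grötschel et al., 1988, Chapter 6). By Farkas' lemma, $v_F$ lies in the convex hull of the $v_S$ in that subsystem. A linear program of polynomial size then finds $P$.

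**Odd budgets.** For the stated rewards, $\sigma_F^2=\tau_n$ and $\sigma_S^2\le\tau_k=\gamma\sigma_F^2$. Scores $z_i=q_i-\mu_F$ give $g_U=\sigma_U^2/(\sigma_U+\varepsilon)$, which increases with $\sigma_U$. So every ratio $g_S/g_F$ is at most the right side of (2), which is less than one. Skipping only lowers the mean. ∎

## A.4 FORCED OVERSHOOT

**Lemma 7** (Growth between halves). *Suppose that $n\ge8k$, that $C(S)>0$ for every $S$, and that any $k$ of the values $y_i$ span a range of at least 2. Split $F$ into sets $V$ and $W$ whose sizes differ by at most one, with $\max_Vx\le\min_Wx$. Then*

$$
\bar y_W-\bar y_V\ge n/k-8 .
$$

*Proof.* **A comparison inequality.** For any size-$k$ set $B\subseteq V$ with $\alpha=\min_By$,

$$
\sum_{i\in W}(\alpha-y_i)^+<\sum_{i\in B}(y_i-\alpha). \tag{A.7}
$$

Suppose not. The right side is positive, so some $s\in(0,1]$ times the left side equals it. Give weight $t_i=1$ to $B$, weight $s$ to $\{i\in W:y_i<\alpha\}$, and weight zero to the rest.

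Move the origin to $(\max_Bx,\alpha)$. Then $\sum t_iy_i=0$, and every point of positive weight has $Q(X_i)\le0$. Form $T$ by including each $i$ independently with probability $t_i$. Then

$$
\mathbb E\big[|T|^2C(T)\big]=\Big(\sum t_i\Big)\sum t_iQ(X_i)-Q\Big(\sum t_iX_i\Big)\le0 .
$$

But $T\supseteq B$, so $C(T)>0$ by (A.1). This contradiction proves (A.7). Negating both coordinates gives its mirror image, with the roles of $V$ and $W$ exchanged.

**Choosing a level.** The function

$$
f(s)=\sum_W(s-y_i)^+-\sum_V(y_i-s)^+
$$

is nondecreasing. By (A.7), it is negative at the $k$th largest value of $y$ on $V$. By the mirror inequality, it is positive at the $k$th smallest value on $W$. So the first value is below the second, and we shift $y$ to put zero between them. Then fewer than $k$ points of $V$ have $y>0$, and fewer than $k$ points of $W$ have $y<0$.

**Summing.** Let $m=|V|$ and $m'=|W|$, both at least $4k$. Let $d_1\le\dots\le d_m$ be the values of $-y$ on $V$. We have $d_k\ge0$ and $d_{r+k}\ge d_r+2$, so $d_r\ge2(r-2k)/k$ for $r\ge k$.

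Apply (A.7) to the points of ranks $k+1,\dots,2k$. It gives $\sum_W(-d_{2k}-y_i)^+\le kd_{2k}$, and hence $\sum_Wy_i^-\le(2k-1)d_{2k}$. Also $(2k-1)/m'\le2k/m$. The terms $d_{2k+1},\dots,d_{4k}$ sum to at least $2kd_{2k}$, so

$$
\frac1m\sum_Vy_i^--\frac1{m'}\sum_Wy_i^-\ \ge\ \frac1m\sum_{r=4k+1}^md_r\ \ge\ \frac{(m-2k)^2-(2k)^2}{mk}=\frac mk-4 .
$$

By symmetry, $\frac1{m'}\sum_Wy_i^+-\frac1m\sum_Vy_i^+\ge m'/k-4$. Add the two inequalities. ∎

*Proof of Theorem 4.* **Upper bounds.** Assume $\lambda_->0$, and take $x=q$. Rescaling the scores from Proposition 1 gives $y$ with

$$
C(S)\ge\sigma_S+\varepsilon\ \text{ for all }S,\qquad C(F)=(\sigma_F+\varepsilon)/\lambda_- .
$$

Every subset satisfies $\sigma_S^2\le(n/k)\sigma_F^2$, and uniform sampling gives $\mathbb E\sigma_S^2=\beta_n\sigma_F^2$. Thus $\mathbb E\sigma_S\ge\beta_n\sqrt{k/n}\,\sigma_F$. By (A.1), $C(F)\ge\sqrt{k/n}\,\sigma_F+\varepsilon$, and so $\lambda_-\le\sqrt{n/k}$.

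Now let $n\ge16k$. Since $C(S)>\sigma_S$, Cauchy–Schwarz shows that $y$ has standard deviation above 1 on every $S$. Its range on $S$ therefore exceeds 2, and Lemma 7 applies.

Let $\mu_0$ separate the rewards of $V$ and $W$. Both sets have size at least $n/3$, so

$$
|V||W|(\mu_W-\mu_V)\ge\frac n3\sum_i|q_i-\mu_0|\ge\frac n3\Big(\sum_i(q_i-\mu_0)^2\Big)^{1/2}\ge\frac{n^{3/2}}3\,\sigma_F .
$$

By (A.1), $C(V)\ge\varepsilon$ and $C(W)\ge\varepsilon$. Splitting the covariance into within-set and between-set parts gives

$$
C(F)\ge\varepsilon+\frac{|V||W|}{n^2}(\mu_W-\mu_V)(\bar y_W-\bar y_V)\ge\varepsilon+\frac{n/k-8}{3\sqrt n}\,\sigma_F .
$$

Therefore

$$
\lambda_-\le\max\Big\{1,\frac{3\sqrt n}{n/k-8}\Big\}\le\max\Big\{1,\frac{6k}{\sqrt n}\Big\}. \tag{A.8}
$$

If instead $n<16k$, then $n\le12k^{3/2}$, so $\lambda_-\le\sqrt{n/k}\le12k/\sqrt n$.

**Lower bound.** Put $s=\sqrt{(k^2-1)/12}$, the least standard deviation of $k$ distinct integers. For small $\varepsilon$, take

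$$
q_i=i\sqrt\varepsilon,\quad z_i=i\quad(i<n),\qquad q_n=1,\quad z_n=n-\frac k2+\frac{ks}{\sqrt{k-1}} .
$$

Let $\varepsilon\to0$. If $n\notin S$, then $g_S$ tends to the standard deviation of $z$ on $S$, which is at least $s$.

If $n\in U$ and $|U|\ge2$, then

$$
g_U\to\frac{\sqrt{|U|-1}}{|U|}\big(z_n-\bar z_{U\setminus\{n\}}\big).
$$

For $|U|=k$, the mean on the right is at most $n-k/2$, so the limit is again at least $s$. For $U=F$, the mean is $n/2$, so the limit is $s/L_{n,k}$.

Every gain satisfies $\lambda g_F\ge\min_Sg_S$. Hence $\Omega_{n,k}\ge L_{n,k}$. The simpler lower bound follows from $k/\sqrt{k-1}\le\sqrt{2k}$ and $\sqrt3/\sqrt{k^2-1}\le2/k$. ∎

## A.5 THE THRESHOLD

*Proof of Corollary 5.* **(a)** Here $n/k\ge16k\ge32$, so $n/k-8\ge3n/(4k)\ge3\sqrt n$. Equation (A.8) gives $\lambda_-\le1$, and Theorem 3 gives $\lambda_+\ge1$.

**(b)** Here $k^2\ge16n\ge32k$, so $k\ge32$ and $n\ge64$. With $\rho=k/n\le1/2$,

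$$
L_{n,k}^{-1}\le1.02\sqrt\rho+\frac{1-\rho}2<0.975,
$$

because the middle expression increases on $(0,1/2]$. For small $\varepsilon$, rescaling the scores in the lower-bound construction gives a group with $g_F=1$ and every $g_S\ge1.02$. No filter is unbiased on this group.

Give the second prompt binary rewards with $\lfloor n/2\rfloor$ successes. Take its scores to be a negative multiple of its centered rewards, scaled so that $g_F=-1.01$. Since $\sigma_S\le1/2$, each of its subsets satisfies

$$
|g_S|\le\frac{|g_F|}{4\tau_n}<1.011 .
$$

Realize both groups with the same scalar parameter, as in Section 4.1. The two full gradients sum to $-0.01$. Any two subset gradients, one from each prompt, sum to more than $1.02-1.011>0$. ∎
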